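# When Probabilistic Constraints Have Zero Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning with Markov policies under a probabilistic constraint: the whole trajectory must stay in a safe set with high probability. Primal-dual methods solve the dual of this problem, whose gap has so far only been bounded. We determine when the gap vanishes for standard classes of continuous control systems. We first give a condition on the dynamics under which continuous stationary policies approximate every history-dependent policy. The gap is then zero and memory has no value. For linear-Gaussian systems, the gap is zero for every task if and only if one of two rank conditions holds. For fully actuated nonlinear systems with additive noise, it is zero for every task if and only if the noise law is singular. When the noise directions depend on the state, the natural rank condition suffices for one noise source, by a theorem of Besicovitch, and fails for two or more. Finally, for fully actuated systems with isotropic Gaussian noise and box constraints in dimension $n$, the worst-case gap is of order $n^{-1/2}$, up to a logarithmic factor.

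## I. Introduction

Reinforcement learning (RL) is increasingly applied to physical systems, where a controller must be safe as well as effective. Safety is usually expressed through a constrained Markov decision process (MDP) [1], which bounds an expected cumulative cost. These problems have zero duality gap when the policy class is rich enough [2], which is the justification for solving them by primal-dual methods.

In safety-critical applications the quantity of interest is instead the probability of any violation. Chen, Subramanian and Paternain [3] constrain this probability to be at most $\delta$ over a horizon $T$, and develop policy gradients and a Safe Primal-Dual algorithm for Markov policies. They bound the duality gap by $\hat\lambda^\star\delta T/(T+1)$, where $\hat\lambda^\star$ is the multiplier of a conservative cumulative problem. Their algorithm approaches the dual optimum and is feasible on average over its iterates. Whether a single Markov policy can do as well as this average depends on whether the gap is zero, which [3] does not determine. The argument for cumulative constraints does not apply, because the probability of safety is not linear in the occupation measure.

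Other works change the policy class. Wang and Gros [4] augment the state with a function. Schmid *et al.* [5] append a bit recording whether a violation has occurred, and prove strong duality for mixtures of the resulting policies. Cordiano *et al.* [6] use augmentation over an infinite horizon. Kumagai and Oguri [7] show that Markov policies suffice in covariance steering, among affine policies and for constraints that depend monotonically on covariances. These results leave open the gap of the problem in [3].

We show that the answer depends on whether the state can carry information despite the noise. Section III gives a condition under which it can carry any finite amount, at no cost in the limit (Theorem 1). This gives zero duality gap for the navigation dynamics of [3], among others. Section IV gives necessary and sufficient conditions for linear-Gaussian and for fully actuated systems (Theorems 2 and 3), and a threshold for state-dependent noise (Theorem 4). Section V treats full-rank Gaussian noise quantitatively (Theorem 5 and Corollary 2).

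Several ingredients are classical. Signaling through the state goes back to Witsenhausen [8], and hiding information in the low-order digits of a control to Bismut [9] and to Sandell and Athans [10]. Proposition 1(a) is a form of that device. Related density theorems appear in [11]. The code in Section V is quantization index modulation [12], whose role in control is discussed in [13], and we combine it with the Markov projection of [14]. Lyapunov's convexity theorem is used as in [2]. The Fourier estimate in Appendix B adapts Falconer's proof [15] that planes, unlike lines, cannot be packed into a null set in every direction (see also [16]). To our knowledge, the general criterion, the characterizations, the connection with Besicovitch sets and the rate in the dimension are new.

## II. Problem Formulation

We consider an MDP with states in $\mathbb R^n$ and actions in a closed convex subset $\mathcal A$ of a Euclidean space, with nonempty interior. The dynamics are

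$$S_{t+1}=F(S_t,A_t,w_t),\qquad S_0\sim\mu .\tag{1}$$

The noises $w_t$ are i.i.d. and independent of $S_0$. The map $F$ is Borel, and continuous in $(s,a)$. We write $\mathbb P(\cdot\mid s,a)$ for the transition kernel, and call $(F,\mu)$, together with the noise law, the *system*.

A general *policy* has the form $A_t=\sigma_t(S_0,\dots,S_t,U)$, with $\sigma_t$ Borel and $U$ an independent uniform variable on $[0,1]$. This covers all randomized history-dependent policies. A *Markov policy* has the form $A_t=\pi_t(S_t,U_t)$, with independent uniform variables $U_t$. It is *stationary* if $\pi_t$ does not depend on $t$, and *continuous* if it is continuous in the state. Given a reward $r$ and a safe set, define

$$V(\sigma)=\mathbb E\sum_{t=0}^T r(S_t,A_t),\qquad p(\sigma)=\mathbb P\Big(\bigcap_{t=0}^T\{S_t\in\mathcal S_{\rm safe}\}\Big).$$

**Definition 1.** A *task* consists of a horizon $T\ge1$, a bounded continuous reward $r$, an open set $\mathcal S_{\rm safe}$ and a level $\delta\in(0,1)$, such that some Markov policy has $p>1-\delta$.

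For a class $\Pi$ of policies, the probabilistic-constrained problem and its dual are

$$P^\star(\Pi)=\sup\{V(\pi):\pi\in\Pi,\ p(\pi)\ge1-\delta\},$$

$$D^\star(\Pi)=\inf_{\lambda\ge0}\ \sup_{\pi\in\Pi}\ V(\pi)+\lambda\big(p(\pi)-1+\delta\big).$$

We write $P^\star$ and $D^\star$ when $\Pi$ is the class of all Markov policies. This is the setting of [3] with a universal parametrization and the time index available to the policy. We will indicate when that index is not needed. We write $H^\star$ for the primal optimum over all policies. The system has *zero duality gap* if $P^\star=D^\star$ for every task.

We use the following standard fact. If the pairs $(V,p)$ attained by a class form a convex set, and one of them has $p>1-\delta$, then strong duality holds for that class. General policies can be mixed using $U$, so this applies to them. Hence every class $\Pi$ satisfies

$$P^\star(\Pi)\le D^\star(\Pi)\le H^\star.\tag{2}$$

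## III. Systems in Which Markov Policies Are Optimal

A Markov policy can remember something only by leaving a mark on the next state. The following property says that an arbitrarily small change of action can leave a mark that is distinguishable from all earlier ones.

**Definition 2.** The system is *writable* if, for every finite Borel measure $\nu$ on $\mathbb R^n$, there is a Borel set $E$ with $\nu(E)=0$ such that, for every state $s$, the actions $a$ with $\mathbb P(E\mid s,a)=1$ are dense in $\mathcal A$.

**Theorem 1.** *Let the system be writable. For every horizon $T$ and every policy $\sigma$, there are continuous stationary policies whose trajectories $(S_0,A_0,\dots,S_T,A_T)$ converge in law to that of $\sigma$. If $\mu$ has no atoms, they can be taken deterministic.*

*Proof.* Weak convergence is metrizable, so we may approximate in several steps.

*Step 1: reduction to continuous $\sigma$.* Apply Lusin's theorem to $\sigma_t$ under the law of $(S_0,\dots,S_t,U)$. Extend the result by Tietze's theorem and project onto $\mathcal A$. This gives a continuous map that agrees with $\sigma_t$ with probability at least $1-\epsilon$. When driven by the same randomness, the two policies have identical trajectories with probability at least $1-(T+1)\epsilon$. We may therefore assume that each $\sigma_t$ is continuous.

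Suppose that $\mu$ has no atoms. Split each cube of a grid of side $1/N$ into $N$ parts of equal mass, and let $u_N$ take the values $1/N,\dots,1$ on these parts. Then $(S_0,u_N(S_0))$ converges in law to $(S_0,U)$. For fixed noises the trajectory is continuous in $(S_0,U)$, so replacing $U$ by $u_N(S_0)$ gives deterministic policies whose laws converge to that of $\sigma$. After another application of Lusin's theorem, we may assume in this case that $\sigma$ does not use $U$.

*Step 2: reduction to finite memory.* Let $[x]_N$ be a nearest point to $x$ in the grid of mesh $1/N$ restricted to the cube $[-N,N]^{\dim x}$. Define the finite-valued memory

$$M_0=[U]_N,\qquad M_{t+1}=(M_t,[S_t]_N),$$

with $M_0$ constant if $U$ is not used. Let

$$\alpha(M_{t+1})=\sigma_t([S_0]_N,\dots,[S_t]_N,[U]_N).$$

Consider any controllers with $|A_t-\alpha(M_{t+1})|\le1/N$. By induction on $t$ and the continuity of $F$ and $\sigma_t$, their trajectories converge pointwise to that of $\sigma$ as $N\to\infty$. It suffices to realize one such controller, for each $N$, by a stationary policy.

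*Step 3: storing the memory in the state.* List the possible values of $M_1$, then those of $M_2$, and so on up to $M_T$. For each value $m$ in this order, we define a set $E_m$, a feedback $a_m$ and a finite measure $\nu_m$.

Let $m$ be a value of $M_{t+1}$. The joint law of $(S_t,M_{t+1})$ is determined by the earlier feedbacks. Take $E_m$ from Definition 2, applied to the sum of $\mu$ and all earlier $\nu_{m'}$. The Borel set

$$\{(s,a):|a-\alpha(m)|<1/N,\ \mathbb P(E_m\mid s,a)=1\}$$

has a nonempty section at every $s$. By the Jankov–von Neumann theorem [17, Ch. 7], it has a universally measurable selector. Redefining the selector as $\alpha(m)$ on a suitable null set for the law of $S_t$ gives a Borel map $a_m$. On the event $M_{t+1}=m$ the controller plays $a_m(S_t)$, and we set

$$\nu_m=\mathbb P(S_{t+1}\in\cdot\,,\ M_{t+1}=m).$$

For values $m$ of $M_{T+1}$, let $a_m\equiv\alpha(m)$.

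Almost surely, $S_0$ lies in none of the sets $E_m$. For $1\le t\le T$, the state $S_t$ almost surely lies in $E_{M_t}$ and in no later set of the list. Thus $M_t$ is the last $m$ with $S_t\in E_m$.

The stationary policy is as follows. At state $s$, take the last $m$ with $s\in E_m$. If there is none, draw $m$ from the law of $M_0$. Then play $a_{m^+}(s)$, where $m^+=(m,[s]_N)$. This policy reproduces the controller.

*Step 4: continuity.* The policy randomizes among finitely many Borel feedbacks. Apply the argument of Step 1 to each of them, under the sum of the laws of $S_0,\dots,S_T$. The result is a continuous stationary policy whose trajectory law is arbitrarily close in total variation. ∎

**Corollary 1.** *Let the system be writable, and let $\Pi$ contain the continuous stationary policies. For every task,*

$$P^\star(\Pi)=D^\star(\Pi)=H^\star .$$

*If $\mu$ has no atoms, it suffices that $\Pi$ contain a set of continuous feedbacks that is dense among all continuous feedbacks for uniform convergence on compact sets.*

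*Proof.* By mixing with a strictly feasible policy, we find $\sigma$ with $p(\sigma)>1-\delta$ and $V(\sigma)$ arbitrarily close to $H^\star$. Along the sequence of Theorem 1, the values converge to $V(\sigma)$. Since the safe set is open, the portmanteau theorem gives $\liminf p\ge p(\sigma)$. Hence $P^\star(\Pi)\ge H^\star$, and (2) gives the equalities. For the last claim, locally uniform convergence of continuous feedbacks implies pointwise convergence of the trajectories. ∎

The last claim covers universal approximators such as neural networks. The same proof applies to any finite, strictly feasible family of lower bounds on expectations of bounded lower semicontinuous functions of the trajectory. We next identify writable systems.

**Proposition 1.** *Each of the following systems is writable.*

*(a) There is a Borel function $\psi:\mathbb R^n\to\mathbb R$ such that $\psi(F(s,a,w))=\varphi(s,a)$ almost surely for each $(s,a)$, where $\varphi(s,\cdot)$ is continuous and is constant on no nonempty open subset of $\mathcal A$.*

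*(b) $S_{t+1}=f(S_t)+A_t+w_t$, with $\mathcal A=\mathbb R^n$ and the law of $w_t$ singular with respect to Lebesgue measure.*

*(c) $S_{t+1}=f(S_t)+B(S_t)A_t+\Gamma(S_t)w_t$, with $n\ge2$, unconstrained actions, scalar noise $w_t$, and $\operatorname{range}B(s)\not\subset\operatorname{range}\Gamma(s)$ for every $s$.*

*Proof.* (a) There are uncountably many disjoint sets of the form $\psi^{-1}(\mathbb Q+c)$. Let $E$ be one that is $\nu$-null. The map $\varphi(s,\cdot)$ sends each open ball in $\mathcal A$ onto a nondegenerate interval, and that interval meets $\mathbb Q+c$.

For the other cases, let $E_0$ be a Lebesgue-null Borel set. Fubini's theorem gives $\int\nu(E_0+c)\,dc=0$, so some translate $E=E_0+c$ is $\nu$-null. It suffices to choose $E_0$ so that all its translates have the density property.

(b) Let $E_1$ be a null Borel set that carries the noise, and take $E_0=E_1+\mathbb Q^n$. Every action with $f(s)+a\in\mathbb Q^n+c$ leads into $E$ almost surely.

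(c) Besicovitch's theorem states that there is a Borel set $\mathcal K\subset\mathbb R^2$ of zero area that contains a full line in every direction [18, Ch. 18]. Then $\mathcal K+\mathbb Q^2$ is null and contains a dense family of parallel lines in every direction. Let $E_0$ be the union of its preimages under the $\binom n2$ coordinate projections onto $\mathbb R^2$.

Fix $s$, and choose $e$ with $b=B(s)e\notin\operatorname{range}\Gamma(s)$. Let $g=\Gamma(s)$. If this vector is zero, let $g$ be any vector independent of $b$. The images of $b$ and $g$ under some coordinate projection are linearly independent. Under any action, the projected next state lies on a line parallel to the image of $g$. Moving the action along $e$ translates this line transversally. For a dense set of such moves, the line lies in the corresponding translate of $\mathcal K+\mathbb Q^2$. The next state then lies in $E$. ∎

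Case (a) includes the navigation dynamics $s^+=s+T_sa$ of [3]. More generally, it includes every system in which the action moves one noise-free coordinate. For these dynamics, the bound $\hat\lambda^\star\delta T/(T+1)$ on the gap can be replaced by zero. In case (c) the noise may affect every coordinate, and no noise-free function of the state is assumed.

## IV. Characterization of Zero Duality Gap

We now turn to necessary conditions. The counterexamples in this section come from one construction, given in Appendix A. In it, a mixture of two stationary policies strictly outperforms every feasible Markov policy. The gap is therefore positive whether or not policies have access to the time index.

Consider first the linear-Gaussian system

$$S_{t+1}=\Phi S_t+BA_t+w_t,\qquad w_t\sim N(0,W),\quad S_0\sim N(\bar s,\Sigma),\tag{3}$$

with unconstrained actions and $B\neq0$. The covariances may be singular. Let $\mathcal N$ be the range of $[\,W\ \ \Phi W\ \cdots\ \Phi^{n-1}W\,]$, which is the smallest $\Phi$-invariant subspace containing the range of $W$.

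**Theorem 2.** *System (3) has zero duality gap if and only if at least one of the following holds:*

*(i) $\operatorname{range}B\not\subset\operatorname{range}W$;*

*(ii) $\operatorname{range}(\Phi^n\Sigma)\not\subset\mathcal N$.*

*Under (i), also $P^\star=H^\star$ for every task. If both conditions fail, then for every $\delta\in(0,1)$ there is a task with $T\le2n+1$ and $P^\star<D^\star$.*

*Proof.* Under (i), choose a linear functional $\psi$ that vanishes on the range of $W$ but not on that of $B$. Proposition 1(a) and Corollary 1 then apply.

Suppose that (i) fails and (ii) holds. Let $Y_t$ be the class of $S_t$ in $\mathbb R^n/\mathcal N$, and let $\bar\Phi$ be the map induced by $\Phi$ on this quotient. Both the control and the noise lie in $\mathcal N$, so $Y_{t+1}=\bar\Phi Y_t$ under every policy. The map $\bar\Phi$ is invertible on the range of $\bar\Phi^n$. Hence $\xi=\bar\Phi^nY_0$ can be computed from $(t,S_t)$ at every time. By (ii), $\xi$ is a nonconstant Gaussian vector, so its law has no atoms.

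Take Markov policies $\pi^1,\pi^2$ and $\alpha\in[0,1]$. For a Borel set $C$, consider the contributions of the event $\{\xi\in C\}$ to $V(\pi^1)$, $p(\pi^1)$, $V(\pi^2)$ and $p(\pi^2)$. They form an atomless vector measure. By Lyapunov's convexity theorem, some $C$ carries a fraction $\alpha$ of all four totals. The policy that follows $\pi^1$ when $\xi\in C$, and $\pi^2$ otherwise, is Markov. It attains the corresponding convex combination of the two pairs $(V,p)$. Thus the attainable set is convex and $P^\star=D^\star$.

If both conditions fail, apply Lemmas 1 and 2(a) of the Appendix. ∎

Condition (i) lets the policy write into the state. Condition (ii) provides a random quantity that the state never loses, such as a randomly placed goal. This is the only positive case in this section whose proof uses the time index.

As an example, take a double integrator with time step $h$ and noise on the velocity only. The Euler model has $B=(0,h)^\top$, fails both conditions, and has a gap. The zero-order-hold model has $B=(h^2/2,h)^\top$, satisfies (i), and has none.

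For fully actuated systems we can allow an arbitrary drift and an arbitrary noise law.

**Theorem 3.** *Let $S_{t+1}=f(S_t)+A_t+w_t$, with $f$ continuous, $\mathcal A=\mathbb R^n$ and any initial law. The system has zero duality gap if and only if the law of $w_t$ is singular with respect to Lebesgue measure. In that case $P^\star=H^\star$ for every task. Otherwise, for every $\delta\in(0,1)$ there is a task with $T=3$ and $P^\star<D^\star$.*

*Proof.* The singular case follows from Proposition 1(b) and Corollary 1. The other case follows from Lemmas 1 and 2(b). ∎

In particular, atomless transitions do not suffice for zero duality gap. In view of Theorem 2, one might expect condition (i), imposed at every state, to suffice for nonlinear systems. This turns out to depend on the number of noise sources.

**Theorem 4.** *Consider systems with unconstrained actions of the form*

$$S_{t+1}=f(S_t)+B(S_t)A_t+\Gamma(S_t)w_t,\qquad w_t\sim N(0,I_k),$$

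*where $n\ge2$, the coefficients are continuous, and $\operatorname{range}B(s)\not\subset\operatorname{range}\Gamma(s)$ for all $s$. If $k=1$, every such system has $P^\star=D^\star=H^\star$ for every task. For every $k\ge2$, the system with state $(x,y)\in\mathbb R^k\times\mathbb R$ and dynamics*

$$x_{t+1}=w_t,\qquad y_{t+1}=A_t+\langle x_t,w_t\rangle\tag{4}$$

*is of this form. For every initial law and every $\delta\in(0,1)$, it has a task with $T=3$ and $P^\star<D^\star$.*

*Proof.* The case $k=1$ follows from Proposition 1(c) and Corollary 1. In (4), the range of $\Gamma(x,y)$ is the graph of $w\mapsto\langle x,w\rangle$, which does not contain the control direction $(0,1)$. The gap follows from Lemmas 1 and 2(c). ∎

In (4), the next state lies on a $k$-plane whose slope is given by the current state and whose height is chosen by the policy. Lines of all slopes can be translated into a common null set, which serves as a mark. For $k\ge2$ this is impossible, and small translations are undetectable once the slope has been forgotten.

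## V. The Gap under Full-Rank Noise

Theorem 3 shows that any absolutely continuous noise creates a gap for some task. We now show that the gap is nevertheless small for Lipschitz tasks, when the noise is small or the dimension is large.

Let $S_{t+1}=f(S_t)+A_t+w_t$, with $\mathcal A=\mathbb R^n$ and $w_t\sim N(0,W)$, $W\succ0$. Fix a norm $\|\cdot\|$. Assume that $f$ is $L_f$-Lipschitz, that $r$ takes values in $[0,1]$, and that

$$|r(s,a)-r(s',a')|\le L_r(\|s-s'\|+\|a-a'\|).$$

Define

$$L=L_r(2+L_f),\qquad \varsigma=\max_{\|e\|=1}(e^\top W^{-1}e)^{1/2}.$$

Thus $\varsigma$ is the largest signal-to-noise ratio of a unit change of action. Let $p_\eta(\sigma)$ be the probability that $S_0$ is safe and that the closed balls of radius $\eta$ around $S_1,\dots,S_T$ all lie in $\mathcal S_{\rm safe}$.

**Theorem 5.** *Let $\epsilon\in(0,1)$, $z=\sqrt{2\log(2T/\epsilon)}$ and $\eta=2z/\varsigma$. For every policy $\sigma$ there is a Markov policy $\pi$ with*

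$$p(\pi)\ge p_\eta(\sigma)-\epsilon,\qquad V(\pi)\ge V(\sigma)-(T+1)(L\eta+\epsilon).$$

*Proof.* Let $e$ attain $\varsigma$, and put $\psi=W^{-1}e/\varsigma$. Then $\psi^\top w_t$ is standard normal and $\psi^\top e=\varsigma$. For $x\in\mathbb R^n$ and $c\in\{0,1\}$, let $u(x,c)$ be a shortest multiple of $e$ such that

$$\psi^\top(x+u(x,c))\in2z(2\mathbb Z+c),\tag{5}$$

with ties broken by a fixed rule. Then $\|u(x,c)\|\le\eta$.

Run $\sigma$. Let $b_t$ indicate that the event defining $p_\eta$ holds up to time $t$, with $b_{-1}=1$. Write $x_{t+1}=f(S_t)+A_t$, and define the shifted variables

$$\hat x_{t+1}=x_{t+1}+u(x_{t+1},b_t),\qquad \hat S_{t+1}=\hat x_{t+1}+w_t,\qquad \hat S_0=S_0 .$$

Since $\|\hat S_t-S_t\|\le\eta$, we have $b_t\le b_{t-1}\mathbb 1(\hat S_t\in\mathcal S_{\rm safe})$.

Let $Q_t$ be the conditional law of $(b_t,\hat x_{t+1})$ given $(\hat S_t,b_{t-1})$. Consider a controller with one bit of memory $c_t$, where $c_{-1}=1$. At state $S'_t$ it draws $(c_t,x'_{t+1})$ from $Q_t(\cdot\mid S'_t,c_{t-1})$ and plays $x'_{t+1}-f(S'_t)$. By induction on $t$,

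$$(S'_t,c_{t-1},c_t,x'_{t+1})\overset{\rm law}{=}(\hat S_t,b_{t-1},b_t,\hat x_{t+1}).\tag{6}$$

In particular, $c_t\le c_{t-1}\mathbb 1(S'_t\in\mathcal S_{\rm safe})$ almost surely. The controller is therefore safe with probability at least $\mathbb P(c_T=1)=p_\eta(\sigma)$. By (6) and the Lipschitz bounds, its expected reward at each time is within $L\eta$ of that of $\sigma$.

For $t\ge1$, let $\pi$ replace $c_{t-1}$ by the parity of the integer nearest to $\psi^\top S'_t/(2z)$. This policy is Markov. By (5) and (6), it agrees with the controller unless $|\psi^\top w_t|\ge z$ for some $t<T$. That event has probability at most $2Te^{-z^2/2}=\epsilon$, which gives both inequalities. ∎

The required margin $\eta$ tends to zero with the noise in any one direction. It also tends to zero with the dimension, because the bit can be spread over all coordinates.

**Corollary 2.** *Let $W=\beta^2I$, let $\|\cdot\|$ be the maximum norm, and let $\mathcal S_{\rm safe}$ be a product of open intervals, possibly unbounded. Suppose that some Markov policy has $p\ge1-\delta+\zeta$, with $\zeta>0$. Then, for a universal constant $C$,*

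$$D^\star-P^\star\le H^\star-P^\star\le C\,T\Big(\frac T\zeta+L\beta\Big)\frac{\log(2nT)}{\sqrt n}.\tag{7}$$

*Conversely, for each $\delta\in(0,1)$ there is $c>0$ such that, in every dimension $n$, some task of this kind with $T=3$, $f=0$, $S_0=0$, $\beta=L_r=1$ and $\zeta=\delta/2$ has $D^\star-P^\star\ge c/\sqrt n$.*

*Proof.* Here $\varsigma=\sqrt n/\beta$. Take $\epsilon=1/(2\sqrt n)$ in Theorem 5. Nazarov's inequality [19] states that a centered Gaussian vector $Y\in\mathbb R^q$ with coordinate variances at least $\beta^2$ satisfies

$$\mathbb P(Y\le y+\eta\mathbf 1)-\mathbb P(Y\le y)\le(\eta/\beta)\big(\sqrt{2\log q}+2\big)$$

for every $y$. Apply it to $(w_t,-w_t)$ at each step, conditionally on the past. For every $\sigma$ this gives $p_\eta(\sigma)-\epsilon\ge p(\sigma)-\kappa_n$, where

$$\kappa_n=\epsilon+T(\eta/\beta)\big(\sqrt{2\log 2n}+2\big)=O\big(T\log(2nT)/\sqrt n\big).$$

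If $\kappa_n>\zeta$, then (7) follows from $H^\star-P^\star\le T+1$. Otherwise, mix a near-optimal feasible policy with the strictly feasible one, giving the latter weight $\kappa_n/\zeta$. The mixture has $p\ge1-\delta+\kappa_n$ and loses at most $(T+1)\kappa_n/\zeta$ in value. Theorem 5 turns it into a feasible Markov policy, and (7) follows. The lower bound is proved in Appendix C. ∎

## VI. Conclusions

We have characterized zero duality gap under probabilistic constraints for linear-Gaussian systems and for fully actuated systems with additive noise. For writable systems, stationary policies approach the history-dependent optimum, which can be computed with the augmented state of [5] under the assumptions made there. For state-dependent noise, the pointwise rank condition guarantees this property exactly when there is one noise source. For isotropic Gaussian noise and box constraints, we have found the rate at which the gap closes with the dimension, up to a logarithm.

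These results concern optimal values. The suprema need not be attained, the policies of Theorem 1 may oscillate rapidly, and we do not claim that gradient methods find them. The negative results are worst-case over tasks. Future work includes bounding the size of the parametrization that is needed, and characterizing individual systems with several state-dependent noise sources.

## Appendix

### A. A Task with Positive Duality Gap

We consider systems in which, under every policy,

$$S_t=Z_t+\sum_{i<t}\Psi^{t-1-i}\,v(S_i,A_i).\tag{8}$$

The process $Z$ does not depend on the policy, $\Psi$ is a matrix, and $v$ is a continuous map into a subspace $\mathcal V$. We assume that there are $b\in\mathcal V$ and $d\ge1$ such that $b,\Psi b,\dots,\Psi^{d-1}b$ are linearly independent and $\Psi^db=0$. We also assume that each multiple of $b$ equals $v(s,a(s))$ for all $s$, for some Borel feedback $a(\cdot)$.

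Let $\mathcal F_t$ be generated by $S_0$, $U_0,\dots,U_t$ and $w_0,\dots,w_{t-1}$. Fix $\delta\in(0,1)$ and put $\kappa=\min\{\delta,1-\delta\}/2$. For an adapted sequence $u_t\in\mathcal V$, let

$$X_t=Z_t+\sum_{i<t}\Psi^{t-1-i}u_i .$$

**Definition 3.** The system *forgets by time $J$* if there are $\eta,\gamma>0$ with the following property. Let $\mathcal E\in\mathcal F_0$ have probability in $[\kappa,1-\kappa]$, and let $u$ be adapted with $|u_t|\le\eta$. Then every $\{0,1\}$-valued function $\xi$ of $X_J$ and of independent randomness satisfies $\mathbb P(\xi\ne\mathbb 1_{\mathcal E})\ge\gamma$.

**Lemma 1.** *If the system forgets by time $J=j(d+1)$ for some $j\ge1$, then there is a task with horizon $T=J+1$ and level $\delta$ for which $P^\star<D^\star$.*

*Proof.* Let $\epsilon\in(0,\kappa/2)$ be small. Choose $\rho\ge\eta$ so that, with probability at least $1-\epsilon$, we have $\max_{t\le T}|X_t|\le\rho$ simultaneously for all sequences $u$ bounded by $\eta$. Choose $R$ so that the points

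$$0,\ Rb,\ R\Psi b,\ \dots,\ R\Psi^{d-1}b\tag{9}$$

are more than $3\rho$ apart.

The unsafe set is the closed ball of radius $2\rho$ around $Rb$. Let $h:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $1$ within distance $\rho$ of $Rb$, and equal to $0$ on the safe set. With $v=v(s,a)$, define

$$\chi(s,a)=\min\Big\{1,\ \frac{|v|}{\eta},\ \frac{|v-Rb|}{\eta}+\frac{(|s|-\rho)_+}{\rho}\Big\},$$

$$r(s,a)=h(s)-\frac{T+1}{\epsilon}\,\chi(s,a).$$

*The dual value.* Let $\pi^0$ always produce $v=0$. Let $\pi^1$ produce $v=Rb$ when $|s|\le\rho$, and $v=0$ otherwise. Both policies are stationary and have $\chi=0$. The first has $V\ge0$ and $p\ge1-\epsilon$, so the task is strictly feasible. With probability at least $1-\epsilon$, the second collects reward $1$ at each of the times $1,\,d+2,\,\dots,\,J+1$. Thus $V(\pi^1)\ge(j+1)(1-\epsilon)$.

The mixture with weight $\delta-\epsilon$ on $\pi^1$ is feasible. For each $\lambda\ge0$, the supremum of the Lagrangian is at least its average over this mixture. Hence

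$$D^\star\ge(j+1)(\delta-\epsilon)(1-\epsilon).\tag{10}$$

*The primal value.* Let $\pi$ be a feasible Markov policy with $V(\pi)\ge0$, and write $v_t=v(S_t,A_t)$. Say that $\pi$ *jumps* at time $t$ if $|v_t-Rb|<\eta$. Put $u_t=v_t-Rb$ at a jump, $u_t=v_t$ if $|v_t|<\eta$, and $u_t=0$ otherwise.

Let $\mathcal G$ be the event that $\chi(S_t,A_t)<1$ and $|X_t|\le\rho$ for all $t\le T$. Since $V(\pi)\ge0$, the probability that $\chi=1$ at some time is at most $\epsilon$. Therefore $\mathbb P(\mathcal G^c)\le2\epsilon$.

On $\mathcal G$, induction using (8) shows that $S_t-X_t$ is one of the points (9). A jump requires $|S_t|<2\rho$, so it can occur only when $S_t=X_t$. After a jump, $S-X$ runs through the $d$ nonzero points in order and then returns to zero. The state is unsafe exactly at the times immediately following jumps. At those times $h=1$, and at all other times $h=0$.

Let $N$ be the number of jumps at times $0,\dots,J$. On $\mathcal G$, jumps are at least $d+1$ steps apart. Hence $N\le j+1$, with equality only if the jumps occur at $0,d+1,\dots,J$. Feasibility gives $\mathbb P(N\ge1,\mathcal G)\le\delta$, and

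$$V(\pi)\le\mathbb E[N;\mathcal G]+2(T+1)\epsilon .$$

Let $\mathcal E$ be the event of a jump at time $0$. Then $\mathbb P(\mathcal E)\le\delta+2\epsilon\le1-\kappa$. If $\mathbb P(\mathcal E)<\kappa$, then $\mathbb E[N;\mathcal G]\le j\delta+\delta/2$.

Otherwise, let $\xi$ indicate that $\pi_J(X_J,U_J)$ would be a jump at state $X_J$. On $\mathcal G\cap\{N\in\{0,j+1\}\}$ we have $S_J=X_J$ and $\xi=\mathbb 1_{\mathcal E}$. Definition 3 therefore gives $\mathbb P(1\le N\le j,\mathcal G)\ge\gamma-2\epsilon$, and so $\mathbb E[N;\mathcal G]\le(j+1)\delta-\gamma+2\epsilon$. In both cases,

$$V(\pi)\le(j+1)\delta-\min\{\gamma,\delta/2\}+2(T+2)\epsilon .$$

The constant $\gamma$ does not depend on $\epsilon$. Comparison with (10) proves the lemma for small $\epsilon$. ∎

### B. Technical Lemma for the Proofs of Theorems 2–4

**Lemma 2.** *Each of the following systems has the form (8) and, for every $\delta\in(0,1)$, forgets by a time $J$ that is a multiple of $d+1$:*

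*(a) system (3) when conditions (i) and (ii) both fail, with $J\le2n$;*

*(b) the system of Theorem 3 when the noise law is not singular, with $J=2$;*

*(c) system (4) for $k\ge2$, with $J=2$.*

*Proof.* (a) Choose $b\neq0$ in the range of $B$, and let $d$ be the dimension of $\operatorname{span}\{\Phi^ib:i\ge0\}$. Pole placement on this subspace gives $K$ such that, for $\Psi=\Phi+BK$, the vectors $b,\dots,\Psi^{d-1}b$ are a basis of it and $\Psi^db=0$. Then (8) holds with

$$v=B(a-Ks),\qquad \mathcal V=\operatorname{range}B,\qquad Z_{t+1}=\Psi Z_t+w_t,\qquad Z_0=S_0 .$$

Let $J$ be the least multiple of $d+1$ that is at least $n$. Then $J\le 2n$.

Because $\operatorname{range}B\subset\operatorname{range}W$, a subspace containing the range of $W$ is $\Psi$-invariant exactly when it is $\Phi$-invariant. The two matrices also agree modulo $\mathcal N$. It follows that, given $S_0=s$, the vector $Z_J$ is Gaussian with mean $\Psi^Js$ and a fixed covariance of range $\mathcal N$. Since (ii) fails, these means lie in a single coset of $\mathcal N$ as $s$ ranges over the support of $\mu$.

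Choose a compact subset of that support with mass at least $1-\kappa/2$. For $s$ in this set, the conditional laws of $Z_J$ all dominate a common measure of some mass $\alpha>0$. Both $\mathcal E$ and $\mathcal E^c$ meet the event that $S_0$ lies in this set with probability at least $\kappa/2$. Therefore, when $u=0$, every test errs with probability at least $\alpha\kappa/2$.

For general $u$, the process $X$ follows the recursion of $Z$ with noises $w_t+u_t$. Compare the law of $(\mathbb 1_{\mathcal E},S_0,(w_t+u_t)_{t<J})$ with its law for $u=0$. Since $u_t\in\operatorname{range}W$, the chain rule and convexity bound their relative entropy by $J\|W^+\|\eta^2/2$, where $W^+$ is the pseudoinverse. By Pinsker's inequality, for small $\eta$ every test errs with probability at least $\alpha\kappa/4$.

(b) Take $\Psi=0$, $v=f(s)+a$, any $b\ne0$ and $d=1$. Then $X_2=u_1+w_1$, and $w_1$ is independent of $(\mathcal E,u_1)$. Let $g$ be the density of the absolutely continuous part of the noise law, with mass $\alpha>0$. Choose $\eta$ so that $\|g(\cdot-u)-g\|_1\le\alpha/4$ whenever $|u|\le\eta$. Given either $\mathcal E$ or $\mathcal E^c$, the law of $X_2$ dominates a density within $\alpha/4$ of $g$ in $L^1$. Hence every test errs with probability at least $\kappa\alpha/2$.

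(c) Take $\Psi=0$, $v=(0,a)$, $b=(0,1)$ and $d=1$. Then

$$X_2=(w_1,\ u+\langle w_0,w_1\rangle),\qquad|u|\le\eta,$$

where $u$ is the last coordinate of $u_1$. Condition on $\mathcal E$ or on $\mathcal E^c$. The vector $w_0$ remains standard Gaussian, and $w_1$ remains standard Gaussian and independent of $(w_0,u)$. Let $P$ be the resulting law of $X_2$, and let $P_0$ be its law for $u=0$. The latter is the same under both conditionings.

Given $w_1$, the difference between the laws of the last coordinate under $P$ and $P_0$ has Fourier transform

$$\Delta(w_1,\omega)=\mathbb E\big[(e^{i\omega u}-1)\,e^{i\omega\langle w_0,w_1\rangle}\,\big|\,w_1\big].$$

Introduce an independent copy $(w_0',u')$ of $(w_0,u)$ and integrate over $w_1$. This gives

$$\begin{aligned}\mathbb E|\Delta(w_1,\omega)|^2&=\mathbb E\Big[(e^{i\omega u}-1)(e^{-i\omega u'}-1)\,e^{-\omega^2|w_0-w_0'|^2/2}\Big]\\&\le\min\{4,\eta^2\omega^2\}\,(1+2\omega^2)^{-k/2}.\end{aligned}$$

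For $k\ge2$, the integral $I(\eta)$ of the right-hand side over $\omega\in\mathbb R$ is finite and tends to zero with $\eta$. By Plancherel's theorem, the difference of the conditional laws has an $L^2$ density for almost every $w_1$, with mean squared norm at most $I(\eta)$. By the Cauchy–Schwarz inequality, for every Borel set $C$ and every $y_0>0$,

$$P_0(C)-P(C)\le P_0(|y|>y_0)+\sqrt{2y_0I(\eta)} .$$

Choose $y_0$ large and then $\eta$ small, so that the right-hand side is at most $1/4$. Both conditional laws of $X_2$ are then within $1/4$ of $P_0$ in total variation. Hence every test errs with probability at least $\kappa/2$. ∎

### C. The Lower Bound in Corollary 2

Take $f=0$, $S_0=0$, $W=I$ and $b=e_1$, the first coordinate vector. The laws $N(u,I)$ and $N(0,I)$ are within $|u|/2$ in total variation. The system therefore forgets by time $2$ with $\eta=1/2$ and $\gamma=\kappa/2$, in every dimension.

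Repeat the construction of Lemma 1 with two changes.

1. Measure $v$, $v-Rb$ and $u_t$ in the norm $\sqrt n\,\|\cdot\|_\infty$, which dominates the Euclidean norm.
2. Measure states by their first coordinate only, and take $\mathcal S_{\rm safe}=\{s_1<R-2\rho\}$.

The proof is unchanged, and $\epsilon$, $\rho$, $R$ and the resulting positive lower bound on the gap do not depend on $n$. The policy $\pi^0$ has $p\ge1-\epsilon\ge1-\delta/2$. The reward is bounded independently of $n$ and is $O(\sqrt n)$-Lipschitz in the maximum norm.

Add a constant to the reward and divide it by $C'\sqrt n$, with $C'$ depending only on $\delta$, so that it is $1$-Lipschitz with values in $[0,1]$. The gap is divided by the same factor, which gives $D^\star-P^\star\ge c/\sqrt n$. ∎
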